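\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\cost}{\mathcal C}
\newcommand{\Sp}{\mathcal S}
\newcommand{\ud}{\mathrm d}
\newcommand{\ug}{\underline\gamma}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Self-protection and self-insurance via BSDEs]{Self-protection and self-insurance via BSDEs: exact solvability conditions and optimal moment constants for uniqueness}
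\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the prevention problem of Ceci and Cretarola, in which an agent with exponential utility controls the frequency and the severity of claims in an arbitrary filtration. They solve it by a backward stochastic differential equation (BSDE) when the cumulated intensity $\Lambda_T$ and the total loss have exponential moments of high order. Assuming only that the controlled laws are probability measures, we prove that the BSDE for the value process has a nonnegative solution if and only if the value is finite. In that case the value process is the smallest such solution, and optimal efforts exist and are exactly the maximizers of the generator. The BSDE in its original form has an $L^p$ solution, $1<p<\infty$, if and only if its terminal value $\Xi_T$ is in $L^p$. It has a unique nonnegative solution of class (D) if $\E[e^{\kappa\Lambda_T}\Xi_T]<\infty$, where $\kappa=1-\ug+\ug\log\ug$ and $\ug$ is the fraction of the intensity left by maximal effort. For $\ug<1$, no smaller constant works in all models. We also find the best exponential moment of $\Lambda_T$, as a function of $\ug$ and $p$, for uniqueness in $L^p$, with and without a sign constraint.
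\end{abstract}

\maketitle

\section{Introduction}

An agent exposed to losses can spend money to make them rarer or to make them smaller. Since Ehrlich and Becker \cite{EB}, the first activity has been called self-protection and the second self-insurance. In continuous time, self-protection is a control of the claim arrival intensity. Under exponential utility it was treated by backward stochastic differential equations (BSDEs) in \cite{BHK}, for a constant intensity, and in \cite{BCCS}, for a contagion model.

Ceci and Cretarola \cite{CC} allow both kinds of prevention, a general intensity $\lambda$ and an arbitrary filtration. Let $\Lambda_T=\int_0^T\lambda_t\,\ud t$ and let $J_T$ be the total loss. Their main result \cite[Theorem 3.8]{CC} assumes that
\begin{equation}\label{GEN}
\E[e^{a\Lambda_T}]<\infty\quad\text{and}\quad\E[e^{aJ_T}]<\infty\qquad\text{for all }a>0.
\end{equation}
It states that the Snell envelope of the null effort is the unique square integrable solution of a BSDE, and that maximizers of the generator are optimal. By \cite[Remarks 3.7 and 3.9]{CC}, one may instead assume $\E[\int_0^T\lambda_t^2\ud t]<\infty$, an exponential moment of $J_T$ of order $4\eta e^{rT}$, and one of $\Lambda_T$ of an order $8\widehat\beta$ that exceeds $144$. Here $\eta$ is the risk aversion and $r$ the interest rate. The large exponent comes from the theory of BSDEs with stochastic Lipschitz generators \cite{PPS}. Other sufficient conditions in exponentially weighted spaces are given in \cite{CF,CFJ,Con} for the filtration of a marked point process, and in \cite{EE,ZLHF} for other noises. Condition \eqref{GEN} is restrictive: it fails in every contagion model with nontrivial self-excitation (Remark \ref{rem:hawkes}).

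In this paper we determine how much integrability is needed. Our only standing assumption is that the controlled laws are probability measures. Let $\Xi_T$ be the terminal value of the BSDE of \cite{CC}, and let $\ug\in(0,1]$ be the factor by which maximal effort multiplies the intensity. Theorem \ref{main} gives the following.

(A) \emph{Existence and optimality need no moment of $\Lambda_T$.} The BSDE for the value process has a nonnegative solution if and only if the value is finite. The value process is then the smallest such solution, and maximizing the generator is necessary and sufficient for optimality. The BSDE of \cite{CC} has an $L^p$ solution, $1<p<\infty$, if and only if $\Xi_T\in L^p$.

(B) \emph{One moment gives uniqueness.} The BSDE of \cite{CC} has exactly one nonnegative solution of class (D) if
\[
\E[e^{\kappa\Lambda_T}\Xi_T]<\infty,\qquad\kappa=1-\ug+\ug\log\ug\in[0,1).
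\]
When $\Xi_T$ is merely integrable, we give a necessary and sufficient condition for this uniqueness.

(C) \emph{Uniqueness in $L^p$.} Let $\Xi_T\in L^p$ and $q=p/(p-1)$. An exponential moment of $\Lambda_T$ of order $q\kappa$ gives uniqueness among nonnegative $L^p$ solutions. One of an explicit order $\beta_p\le q(1-\ug)$ gives uniqueness among all $L^p$ solutions. In particular, every conclusion of \cite[Theorem 3.8]{CC} holds if $\Xi_T\in L^2$ and $\E[e^{\beta_2\Lambda_T}]<\infty$, and $\beta_2<2$.

Theorem \ref{sharp} shows that, for every $\ug<1$ and every $p$, none of the constants $\kappa$, $q\kappa$, $\beta_p$ can be lowered. This is optimality over the class of all models. The moment conditions need not be necessary in an individual model.

For (A) we construct the solution from the control problem, following El Karoui's dynamic programming method \cite{EK}. The description of a value as an extremal solution goes back to negative dynamic programming \cite{Str}. See \cite{GZ} for Markovian risk-sensitive problems and \cite{LQ} for a BSDE in utility maximization. The main new step is the proof of (B). The number $\kappa$ is the constant that the criterion of L\'epingle and M\'emin \cite{LM} requires just to make the controlled laws probability measures. Under the hypothesis of (B), some efforts may have infinite cost (Remark \ref{rem:infinite}), so one cannot work with integrability under every controlled law. We use instead that self-protection is suboptimal whenever a claim would lower the continuation cost. The resulting drift compensates the extra growth of the density. We conclude with a martingale criterion inspired by the proofs of Novikov--Kazamaki conditions in \cite{Ruf,LR}.

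The paper proceeds as follows. Section \ref{sec:model} describes the model. Section \ref{sec:bsde} contains the verification theorem, the existence theorem and the main result. Section \ref{sec:sharp} proves that the constants are optimal, already for pure self-protection. Section \ref{sec:markov} makes the solvability condition explicit in the contagion model. The existence theorem is proved in Appendix \ref{app}.

\section{Modeling framework}\label{sec:model}

We work on a space $(\Omega,\F,\PP;\mathbb F)$, where $\mathbb F=\{\F_t,\ t\in[0,T]\}$ satisfies the usual hypotheses. Processes are extended beyond $T$ by their value at $T$, and local notions refer to this extension. We use the general theory as in \cite{DM,JS}. A process is of class (D) if its values at stopping times are uniformly integrable.

Claims of sizes $Z_i>0$ arrive at times $0<T_1<T_2<\cdots$. Their jump measure $m=\sum_i\delta_{(T_i,Z_i)}$ has compensator
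\[
\nu(\ud t,\ud z)=\lambda_tF(\ud z)\,\ud t,
\]
where $\lambda\ge0$ is predictable and $F$ is a probability on $(0,\infty)$. We set
\[
\widetilde m=m-\nu,\qquad N_t=\sum_i\one_{\{T_i\le t\}},\qquad J_t=\sum_{T_i\le t}Z_i,\qquad\Lambda_t=\int_0^t\lambda_s\,\ud s.
\]
The variables $N_T$ and $\Lambda_T$ are finite a.s. A \emph{field} is a real predictable function $H(\omega,t,z)$. Its integral processes are denoted by $H*m$, $H*\nu$ and $H*\widetilde m$. For a process $R$, we write $(HR)*m_t=\sum_{T_i\le t}H(T_i,Z_i)R_{T_i}$.

An \emph{effort} is a predictable process $u=(u^{(1)},u^{(2)})$ with values in $U=[0,\zeta_1]\times[0,\zeta_2]$. It multiplies the intensity by $\gamma_1(u^{(1)})\in(0,1]$ and the claim sizes by $\gamma_2(u^{(2)})\in[0,1]$, and it costs $c(u)=c_1(u^{(1)})+c_2(u^{(2)})$ per unit of time. The $\gamma_i$ are continuous and nonincreasing with $\gamma_i(0)=1$. The $c_i$ are continuous and nondecreasing with $c_i(0)=0$. We abbreviate $\gamma_i(u)=\gamma_i(u^{(i)})$ and put $\zeta=(\zeta_1,\zeta_2)$ and $\ug=\gamma_1(\zeta)$.

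Each effort defines a positive local martingale
\[
L^u_t=\exp\Big(\int_0^t(1-\gamma_1(u_s))\lambda_s\,\ud s\Big)\prod_{T_i\le t}\gamma_1(u_{T_i}).
\]

\begin{assumption}\label{ass}
For every effort $u$, the process $L^u$ is a martingale.
\end{assumption}

This says only that $\PP^u=L^u_T\cdot\PP$ is a probability. Under it, $m$ has compensator $\gamma_1(u)\nu$. Let
\begin{equation}\label{kappa}
I(x)=1-x+x\log x\quad(x\ge0),\qquad\kappa=I(\ug).
\end{equation}
The function $I$ decreases from $1$ to $0$ on $[0,1]$. The next lemma gives a sufficient condition for Assumption \ref{ass}, and it will also be used for uniqueness.

\begin{lemma}\label{crit}
Let $D\ge0$ be a local martingale with $D_0\in L^1$, and let $\Psi$ be c\`adl\`ag and adapted with $\Psi_0=0$. If $D\Psi$ is a local supermartingale and $De^{-\Psi}$ is of class (D), then $D$ is a martingale.
\end{lemma}

\begin{proof}
For $k>0$, the process $D(k-\Psi)^+$ is the positive part of a local submartingale. It is at most $e^kDe^{-\Psi}$, so it is a submartingale. Since $(k-\Psi)^+\le k+e^{-\Psi}$,
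\[
k\,\E[D_0]\le\E[D_T(k-\Psi_T)^+]\le k\,\E[D_T]+\E[D_Te^{-\Psi_T}].
\]
Divide by $k$ and let $k\to\infty$. The supermartingale $D$ satisfies $\E[D_T]\ge\E[D_0]$, so it is a martingale.
\end{proof}

The following consequence is a special case of the criterion of \cite{LM}.

\begin{proposition}\label{LMprop}
If $\E[e^{\kappa\Lambda_T}]<\infty$, then Assumption \ref{ass} holds.
\end{proposition}

\begin{proof}
Take $D=L^u$ and $\Psi=\log L^u-\kappa\Lambda$. Then $De^{-\Psi}=e^{\kappa\Lambda}$. By integration by parts, $D\Psi$ has drift $D_-\lambda\,(I(\gamma_1(u))-\kappa)\le0$.
\end{proof}

Given an interest rate $r\ge0$, the wealth solves
\[
\ud X^u_t=(rX^u_t-c(u_t))\,\ud t-\int\gamma_2(u_t)z\,m(\ud t,\ud z),\qquad X^u_0=x_0.
\]
An agent with risk aversion $\eta>0$ minimizes $\E^{\PP^u}[e^{-\eta X^u_T}]$. Put $a_t=\eta e^{r(T-t)}$ and
\[
K^u_t=\exp\Big(\int_0^ta_sc(u_s)\,\ud s+(a\gamma_2(u)z)*m_t\Big),\qquad\Xi_t=\exp\big((az)*m_t\big).
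\]
Then $e^{-\eta X^u_T}=e^{-a_0x_0}K^u_T$. Dropping the constant factor, the problem is
\[
v=\inf_u\cost(u),\qquad\cost(u)=\E[L^u_TK^u_T].
\]
With $\bar c=c(\zeta)\int_0^Ta_t\,\ud t$, we have $1\le K^u\le e^{\bar c}\,\Xi$.

\begin{definition}
An effort $u$ is \emph{admissible} if $\cost(u)<\infty$, and \emph{optimal} if moreover $\cost(u)=v$. The set of admissible efforts is $\U$. We denote by $\U_b$ the set of efforts that vanish on $\{(\omega,t):\Lambda_t(\omega)>n\}$ for some constant $n$, and we put $\bar v=\inf_{u\in\U_b}\cost(u)$.
\end{definition}

For $u\in\U_b$ the density $L^u$ is bounded. Hence $\U_b\subset\U$ when $\E[\Xi_T]<\infty$.

\section{The optimization problem and its BSDEs}\label{sec:bsde}

Assumption \ref{ass} is in force in this section. For $u\in\U$, let $Y^u$ be the c\`adl\`ag process
\[
Y^u_t=\frac{\E[L^u_TK^u_T\mid\F_t]}{L^u_tK^u_t}.
\]
If $v<\infty$, the value process and the Snell envelope of the null effort are
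\[
V_t=\operatorname*{ess\,inf}_{u\in\U}Y^u_t,\qquad W_t=\Xi_tV_t.
\]
The latter is called $W^{\mathbf 0}$ in \cite{CC}. If $\E[\Xi_T]<\infty$, we also set
\[
\overline W_t=\Xi_t\operatorname*{ess\,inf}_{u\in\U_b}Y^u_t.
\]

We use the following spaces.
\begin{itemize}
\item $\Sp^p$ consists of the c\`adl\`ag adapted processes $R$ with $\sup_t|R_t|\in L^p$.
\item $\mathcal M^\perp$ consists of the local martingales $M$ with $M_0=0$ such that $(H\Delta M)*m$ is a local martingale for every bounded field $H$.
\item $\mathbb L^2$ is the solution space of \cite{CC}. It consists of the triples $(R,\Theta,M)$ in which $R$ is c\`adl\`ag and adapted with $\E[\int_0^TR_t^2\ud t]<\infty$, $\Theta$ is a field with $\E[\Theta^2*\nu_T]<\infty$, and $M\in\mathcal M^\perp$ is a square integrable martingale.
\end{itemize}
Since $(H\Delta M)*m=[M,H*\widetilde m]$, localization and density show that, for square integrable $M$, our notion of orthogonality is that of \cite{CC}.

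Part (a) of the next lemma is the classical decomposition of \cite[Lemma III.4.24]{JS}.

\begin{lemma}\label{calc}
Let $R$ be a special semimartingale with predictable finite variation part $A$.

\textup{(a)} There are a field $\Theta$ with $|\Theta|*\nu_T<\infty$ and a process $M\in\mathcal M^\perp$, unique up to null sets, such that
\begin{equation}\label{dec}
R=R_0+\Theta*\widetilde m+M+A.
\end{equation}
The field $\widehat R=R_-+\Theta$ can be chosen nonnegative if $R\ge0$. For a field $H$,
\begin{equation}\label{proj}
\E[(HR)*m_T]=\E[(H\widehat R)*\nu_T]
\end{equation}
whenever $H,R\ge0$ or $\E[|HR|*m_T]<\infty$.

\textup{(b)} Let $g>0$ be a field and $b$ a predictable process with $\int_0^T|b_t|\ud t<\infty$. Suppose that $g$ is bounded or that $R\ge0$. Put
\[
G=\exp\Big(\int_0^\cdot b_t\,\ud t+(\log g)*m\Big),\qquad\varphi_t=\lambda_t\int\widehat R(t,z)(1-g(t,z))F(\ud z)-b_tR_{t-}.
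\]
Then $GR$ is special if and only if $\int_0^T|\varphi_t|\ud t<\infty$ a.s. In that case its predictable finite variation part is $\int G_-(\ud A-\varphi\,\ud t)$.
\end{lemma}

\begin{proof}
(a) The process $N$ is locally bounded and $\sup_{s\le\cdot}|\Delta R_s|$ is locally integrable. Hence $(1+|\Delta R|)*m$ is locally integrable. We may therefore define $\Theta$ as the conditional expectation of $\Delta R$, under the measure $\PP(\ud\omega)m(\omega;\ud t,\ud z)$, given the $\sigma$-algebra generated by the fields. Then $|\Theta|*\nu$ is locally integrable, \eqref{proj} holds, and $\widehat R\ge0$ if $R\ge0$.

Define $M$ by \eqref{dec}. The $T_i$ are totally inaccessible, so $\Delta A_{T_i}=0$ and $\Delta M_{T_i}=\Delta R_{T_i}-\Theta(T_i,Z_i)$. Thus $M\in\mathcal M^\perp$. If $(\Theta',M')$ is another pair, take $H=\operatorname{sign}(\Theta-\Theta')$. It follows that $|\Theta-\Theta'|*m$ is a local martingale, hence zero.

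(b) Integration by parts gives
\[
\ud(GR)=G_-\big(\ud R+bR_-\,\ud t+\ud C\big),\qquad C=((g-1)R)*m.
\]
Both $G_-$ and $1/G_-$ are locally bounded. So $GR$ is special if and only if $C$ has locally integrable variation, and then $C$ has compensator $((g-1)\widehat R)*\nu$ by \eqref{proj}. If $g$ is bounded, this condition and the integrability of $\varphi$ always hold. If $R\ge0$, both are equivalent to $(g\widehat R)*\nu_T<\infty$ a.s., again by \eqref{proj}.
\end{proof}

We always take $\Theta(t,\cdot)=0$ on the negligible set where $\int|\Theta(t,z)|F(\ud z)=\infty$.

We treat two equations together. The index $j=0$ corresponds to $V$ and the index $j=1$ to $W$. For $u\in U$, let
\[
g(t,z,u)=\gamma_1(u)e^{a_t(\gamma_2(u)-j)z},\qquad b(t,u)=a_tc(u)+(1-\gamma_1(u))\lambda_t.
\]
For an effort $u$, the corresponding process $G$ of Lemma \ref{calc} is $G^u=L^uK^u\,\Xi^{-j}$. It satisfies
\begin{equation}\label{lower}
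G^u_t\ge\underline G:=\ug^{N_T}/\,\Xi_T>0\qquad\text{for all $t$ and $u$.}
\end{equation}
Given a special semimartingale $R$, nonnegative if $j=0$, the generator is
\begin{equation}\label{gen}
f_t(u)=\lambda_t\int(R_{t-}+\Theta(t,z))(1-g(t,z,u))F(\ud z)-b(t,u)R_{t-},\qquad f^*_t=\sup_{u\in U}f_t(u).
\end{equation}
For $j=1$ we have $g\le1$, so $f$ is finite and continuous in $u$; also $f_t(0)=0$. For $j=0$ it may equal $-\infty$. Replacing $g$ by $g\wedge n$ shows that it is then a decreasing limit of predictable functions that are continuous in $u$. In both cases $-f$ is a normal integrand on the compact set $U$. By \cite[Theorem 14.37]{RW}, $f^*$ is predictable and the supremum is attained by an effort. Any effort $u$ with $f_t(u_t)=f^*_t$, $\ud t\otimes\PP$-a.e., is called a \emph{maximizer for $R$}.

\begin{definition}
A \emph{solution of} $(\mathrm E_j)$ is a special semimartingale $R$, nonnegative if $j=0$, such that $R_0\in L^1$, $\int_0^T|f^*_t|\ud t<\infty$ a.s., and
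\begin{equation}\tag{$\mathrm E_j$}
R_t=\Xi_T^{\,j}-\int_t^T\!\!\int\Theta(s,z)\,\widetilde m(\ud s,\ud z)-\int_t^Tf^*_s\,\ud s-(M_T-M_t),\qquad t\in[0,T].
\end{equation}
Here $\Theta$ and $M$ are given by Lemma \ref{calc}. Equivalently, $R_T=\Xi_T^{\,j}$ and $A=\int_0^\cdot f^*_t\,\ud t$.
\end{definition}

Expanding \eqref{gen} shows that $(\mathrm E_1)$ is the BSDE of \cite[Theorem 3.8]{CC}, up to the sign convention for $M$. Equation $(\mathrm E_0)$ remains available when the null effort has infinite cost.

\begin{theorem}[Verification Theorem]\label{ver}
Let $R$ be a solution of $(\mathrm E_j)$ and let $\hat u$ be a maximizer for $R$.
\begin{itemize}
\item[(i)] The process $G^{\hat u}R$ is a local martingale. If $R\ge0$, then $\hat u\in\U$ and $R\ge\Xi^jY^{\hat u}\ge\Xi^jV$.
\item[(ii)] If $u$ is an effort and $G^uR$ is of class (D), then $u\in\U$ and $R\le\Xi^jY^u$.
\item[(iii)] If $j=1$, $R\ge0$ and $e^{\kappa\Lambda}R$ is of class (D), then $R=W$.
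\end{itemize}
\end{theorem}

\begin{proof}
(i) The first claim follows from Lemma \ref{calc}(b). If $R\ge0$, then $G^{\hat u}R$ is a supermartingale with terminal value $L^{\hat u}_TK^{\hat u}_T$. This gives the second claim.

(ii) A semimartingale of class (D) is special. By Lemma \ref{calc}(b), $G^uR$ has drift $G^u_-(f^*-f(u))\ge0$. So it is a submartingale with terminal value $L^u_TK^u_T$.

(iii) By (i), it suffices to prove that $R\le\Xi Y^u$ for each $u\in\U$. Fix $u\in\U$ and write $\gamma_t=\gamma_1(u_t)$. The nonnegative supermartingale $G^{\hat u}R$ has a positive terminal value, so $\inf_tR_t>0$ a.s. We can thus define
\[
\rho_t=\frac{f^*_t-f_t(u_t)}{R_{t-}}\ge0,\qquad y_t=\frac1{R_{t-}}\int\widehat R(t,z)\,e^{-a_t(1-\gamma_2(u_t))z}F(\ud z),
\]
and $\int_0^T\rho_t\ud t<\infty$. Compare $u_t$ with the action that has the same self-insurance and no self-protection. By \eqref{gen},
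\[
f_t\big((0,u^{(2)}_t)\big)-f_t(u_t)=R_{t-}\big[a_tc_1(u^{(1)}_t)+(1-\gamma_t)\lambda_t(1-y_t)\big].
\]
Therefore
\begin{equation}\label{key}
\rho_t\ge(1-\gamma_t)\lambda_t(1-y_t)^+.
\end{equation}

Now put
\[
D=G^uR\,e^{-\int_0^\cdot\rho_t\ud t},\qquad\Psi=\log L^u-\int_0^\cdot\rho_t\,\ud t-\kappa\Lambda.
\]
Lemma \ref{calc}(b), with $b-\rho$ in place of $b$, shows that $D$ is a local martingale. The process
\[
De^{-\Psi}=e^{\kappa\Lambda}RK^u/\Xi\le e^{\bar c}e^{\kappa\Lambda}R
\]
is of class (D). Moreover,
\[
\ud(D\Psi)=\Psi_-\,\ud D+D_-\big[(1-\gamma-\kappa)\lambda-\rho\big]\ud t+D\log\gamma\,\ud N.
\]
At a claim time, $D_{T_i}=D_{T_i-}\,g(T_i,Z_i,u_{T_i})R_{T_i}/R_{T_i-}$. By \eqref{proj}, the last term has compensator $D_-\,y\gamma\log\gamma\,\lambda\,\ud t$. Hence the drift of $D\Psi$ is $D_-$ times
\[
\lambda\big(1-\gamma+y\gamma\log\gamma-\kappa\big)-\rho=\lambda\big(I(\gamma)-\kappa\big)+\Big[\lambda(1-y)\,\gamma\log\frac1\gamma-\rho\Big].
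\]
The first term on the right is nonpositive because $\ug\le\gamma\le1$. The bracket is nonpositive by \eqref{key}, since $0\le\gamma\log(1/\gamma)\le1-\gamma$.

By Lemma \ref{crit}, $D$ is a martingale. Consequently
\[
G^u_tR_t=\E\big[L^u_TK^u_T\,e^{-\int_t^T\rho_s\ud s}\mid\F_t\big]\le L^u_tK^u_tY^u_t,
\]
that is, $R_t\le\Xi_tY^u_t$.
\end{proof}

We turn to existence.

\begin{theorem}\label{exist}
Consider any of the following three cases:
\begin{itemize}
\item $v<\infty$ and $(j,R,\A)=(0,V,\U)$;
\item $\E[\Xi_T]<\infty$ and $(j,R,\A)=(1,W,\U)$;
\item $\E[\Xi_T]<\infty$ and $(j,R,\A)=(1,\overline W,\U_b)$.
\end{itemize}
Then $R$ has a c\`adl\`ag version that solves $(\mathrm E_j)$, and $\E[R_0]=\inf_{u\in\A}\cost(u)$. For every $u\in\A$, the process $G^uR$ is a submartingale and
\begin{equation}\label{gap}
\cost(u)-\E[R_0]=\E\Big[\int_0^TG^u_{t-}\big(f^*_t-f_t(u_t)\big)\ud t\Big].
\end{equation}
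\end{theorem}

The proof is in Appendix \ref{app}.

The main result involves one more constant. Let $1<p<\infty$ and $q=p/(p-1)$. Let $h(x)=1-\ug+x\log\ug$ be the tangent to $I$ at $\ug$, and put
\begin{equation}\label{beta}
x_p=\min\{x\ge0:\ I(x)\le qh(x)\},\qquad\beta_p=qh(x_p).
\end{equation}
Since $x_p\le\ug$, we have $q\kappa\le\beta_p\le q(1-\ug)$. If $q(1-\ug)\ge1$, then $x_p=0$ and $\beta_p=q(1-\ug)$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $1<p<\infty$.

\textup{(a)} Equation $(\mathrm E_0)$ has a solution if and only if $v<\infty$. In that case $V$ is its smallest solution, and the only one bounded by a constant multiple of $V$. Optimal efforts then exist, and they are exactly the maximizers for $V$.

\textup{(b)} Equation $(\mathrm E_1)$ has a solution of class (D) if and only if $\E[\Xi_T]<\infty$. In that case:
\begin{itemize}
\item $W$ is its smallest nonnegative solution and $\overline W$ is its largest solution of class (D);
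\item the optimal efforts are exactly the maximizers for $W$;
\item the nonnegative solution of class (D) is unique if and only if $v=\bar v$.
\end{itemize}

\textup{(c)} Equation $(\mathrm E_1)$ has a solution in $\Sp^p$ if and only if $\Xi_T\in L^p$, and then $W,\overline W\in\Sp^p$. Every solution in $\Sp^2$ satisfies $(R,\Theta,M)\in\mathbb L^2$.

\textup{(d)} If $\E[e^{\kappa\Lambda_T}\Xi_T]<\infty$, then $W$ is the unique nonnegative solution of $(\mathrm E_1)$ of class (D). In particular, if $\Xi_T\in L^p$ and $\E[e^{q\kappa\Lambda_T}]<\infty$, it is the unique nonnegative solution in $\Sp^p$.

\textup{(e)} If $\Xi_T\in L^p$ and $\E[e^{\beta_p\Lambda_T}]<\infty$, then $W$ is the unique solution of $(\mathrm E_1)$ in $\Sp^p$. For $p=2$, its triple is the only element of $\mathbb L^2$ that satisfies $(\mathrm E_1)$.
\end{theorem}

\begin{proof}
(a) The equivalence and the minimality follow from Theorems \ref{ver}(i) and \ref{exist}. A maximizer $u^*$ for $V$ exists. By Theorem \ref{ver}(i), any such $u^*$ is admissible and $Y^{u^*}=V$. Thus $\cost(u^*)=\E[V_0]=v$. Conversely, an optimal effort is a maximizer by \eqref{gap}. Finally, let $R\le CV$ be a solution. Then $G^{u^*}R$ is dominated by the martingale $CG^{u^*}Y^{u^*}$, so $R\le V$ by Theorem \ref{ver}(ii).

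(b) The condition $\E[\Xi_T]<\infty$ is clearly necessary. If it holds, $W$ and $\overline W$ are solutions by Theorem \ref{exist}. Since $0\in\U_b\subset\U$,
\begin{equation}\label{sandwich}
0\le W_t\le\overline W_t\le\E[\Xi_T\mid\F_t],
\end{equation}
so both are of class (D). The minimality of $W$ and the description of optimal efforts follow as in (a). For $u\in\U_b$ the process $G^u$ is bounded. So Theorem \ref{ver}(ii) gives $R\le\overline W$ for every solution $R$ of class (D).

Uniqueness is therefore equivalent to $W=\overline W$, which implies $v=\bar v$. Conversely, for $u\in\U_b$, \eqref{lower} and the submartingale properties in Theorem \ref{exist} give
\[
\E\big[\underline G\,(\overline W_t-W_t)\big]\le\E[G^u_t\overline W_t]-\E[G^u_tW_t]\le\cost(u)-v.
\]
If $v=\bar v$, the infimum of the right side over $\U_b$ is zero, so $W=\overline W$.

(c) The first sentence follows from \eqref{sandwich} and Doob's inequality. Let $R\in\Sp^2$ be a solution. As $f^*\ge f(0)=0$, it is a submartingale. For every stopping time $\tau$, we have $\E[A_T-A_\tau\mid\F_\tau]\le\E[\xi\mid\F_\tau]$ with $\xi=2\sup_t|R_t|$. Garsia's inequality \cite[VI.99]{DM} gives $\|A_T\|_2\le2\|\xi\|_2$. Hence $\Theta*\widetilde m+M$ is a square integrable martingale. It has the same jumps as $R$, so Jensen's inequality gives
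\[
\E[\Theta^2*\nu_T]\le\E[(\Delta R)^2*m_T]<\infty.
\]
It follows that $M$ is square integrable too.

(d) If $R\ge0$ is a solution of class (D), then (b) and \eqref{sandwich} give
\[
e^{\kappa\Lambda_t}R_t\le\E[e^{\kappa\Lambda_T}\Xi_T\mid\F_t].
\]
So Theorem \ref{ver}(iii) applies. The second sentence follows by H\"older's inequality.

(e) We first show that $L^u_T\in L^q$ for every effort $u$. If $\ug=1$ or $x_p=0$, this follows from $L^u_T\le e^{(1-\ug)\Lambda_T}$. Otherwise, the convex function $I-qh$ vanishes at $x_p$ and is negative at $\ug>x_p$. Its derivative $\log x_p-q\log\ug$ at $x_p$ is thus negative. So
\[
\theta:=\frac{q\log\ug}{\log x_p}\in(0,1),\qquad x_p=\ug^{\,q/\theta}.
\]
Let $\widetilde L$ be defined like $L^u$, with $\gamma_t=\gamma_1(u_t)$ replaced by $\gamma_t^{q/\theta}$. It is a positive local martingale, and
\[
(L^u_T)^q=\widetilde L_T^{\,\theta}\exp\Big(\int_0^T\big[q(1-\gamma_t)-\theta(1-\gamma_t^{q/\theta})\big]\lambda_t\,\ud t\Big).
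\]
The bracket is a nonincreasing function of $\gamma_t\in[\ug,1]$. At $\ug$ it equals $qh(x_p)-\theta I(x_p)=(1-\theta)\beta_p$. By H\"older's inequality,
\[
\E[(L^u_T)^q]\le\E[e^{\beta_p\Lambda_T}]^{1-\theta}<\infty.
\]

Now let $R\in\Sp^p$ be a solution. Since $G^u\le e^{\bar c}L^u$, the inequalities of Doob and H\"older show that $G^uR$ is of class (D) for every $u$. Theorem \ref{ver}(ii) gives $R\le W$. For a maximizer $\hat u$, the process $G^{\hat u}R$ is a martingale, so $R=\Xi Y^{\hat u}\ge W$.

Finally, let $p=2$ and let $(R,\Theta,M)\in\mathbb L^2$ satisfy $(\mathrm E_1)$. Put $M'=\Theta*\widetilde m+M$. Since $f^*\ge0$,
\[
R_0+M'_t\le R_t\le\Xi_T-M'_T+M'_t.
\]
So $R\one_{\{|R_0|\le n\}}+W\one_{\{|R_0|>n\}}$ is a solution in $\Sp^2$ for each $n$. Hence $R=W$, and Lemma \ref{calc}(a) identifies $\Theta$ and $M$.
\end{proof}

\begin{remark}
In (d) and (e), Assumption \ref{ass} is automatic by Proposition \ref{LMprop}. Since $\Xi_T\le e^{\eta e^{rT}J_T}$, parts (b), (c) and (e) with $p=2$ contain \cite[Theorem 3.8 and Remark 3.9]{CC}. For example, if maximal effort halves the intensity, then $\kappa\approx0.153$ and $\beta_2=1$.
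\end{remark}

\subsection{Examples of risk models}

(i) Suppose that $\lambda\le C$. For a deterministic field $\chi\ge0$ and any effort $u$, the exponential supermartingale of $\chi*m$ gives
\[
\E^{\PP^u}[e^{\chi*m_T}]\le\exp\Big(C\int_0^T\!\!\int(e^{\chi}-1)F(\ud z)\,\ud t\Big).
\]
Hence $v<\infty$ if $\int_0^T\!\int e^{a_t\gamma_2(\zeta)z}F(\ud z)\ud t<\infty$. Part (e) applies if $\int_0^T\!\int e^{pa_tz}F(\ud z)\ud t<\infty$.

(ii) Suppose that $\gamma_2(\zeta)=0$, as in the linear specification of \cite[Section 5]{CC}. Then $v\le\cost(\zeta)=e^{\bar c}$. Part (a) solves the problem for every claim size distribution, including heavy-tailed ones, and for every intensity that satisfies Assumption \ref{ass}.

\section{The self-protection problem and optimality of the constants}\label{sec:sharp}

In this section $r=0$, all claims have size $1$, and $\gamma_2\equiv1$. The horizon $T$, the costs $c_i$ and the function $\gamma_1$ are arbitrary, with $\ug<1$. Then $\Xi=e^{\eta N}$, and the generator of $(\mathrm E_1)$ is
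\begin{equation}\label{gensp}
f_t(u)=(1-\gamma_1(u))\lambda_t\Theta(t,1)-\eta c(u)R_{t-}.
\end{equation}

\begin{theorem}\label{sharp}
Let $1<p<\infty$ and $\beta\ge0$. In each case below there is a model, with $\lambda>0$ and satisfying Assumption \ref{ass}, that has the stated properties.
\begin{itemize}
\item[(a)] If $\beta<\kappa$, then for any $\eta>0$: $\E[e^{\beta\Lambda_T}\Xi_T]<\infty$, and $(\mathrm E_1)$ has two distinct nonnegative solutions of class (D).
\item[(b)] If $\beta<q\kappa$, then for a suitable $\eta>0$: $\Xi_T\in L^p$, $\E[e^{\beta\Lambda_T}]<\infty$, and $(\mathrm E_1)$ has two distinct nonnegative solutions in $\Sp^p$.
\item[(c)] If $\beta<\beta_p$, then for a suitable $\eta>0$: $\Xi_T\in L^p$, $\E[e^{\beta\Lambda_T}]<\infty$, and $(\mathrm E_1)$ has two distinct solutions in $\Sp^p$.
\end{itemize}
\end{theorem}

All three models come from one construction. Let $\Pi$ and $\Pi^\circ$ be Poisson processes of rate $1$, and let $S$ be exponential with rate $\mu>0$, all independent. Put $s(t)=t/(T-t)$. Let $\mathbb F$ be the augmented filtration that observes $\Pi$ and $\one_{\{S\le\cdot\}}$ up to time $s(t)$, and $\Pi^\circ$ up to time $t$. Given a stopping time $\sigma$ of $\Pi$, define $\tau<T$ by $s(\tau)=\sigma\wedge S$, and set
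\[
N_t=\Pi_{s(t\wedge\tau)}+\Pi^\circ_t-\Pi^\circ_{t\wedge\tau},\qquad\lambda_t=s'(t)\one_{\{t\le\tau\}}+\one_{\{t>\tau\}}.
\]
Then $\lambda$ is the intensity of $N$, and
\begin{equation}\label{bounds}
\Lambda_T\le\sigma\wedge S+T,\qquad N_T\le\Pi_{\sigma\wedge S}+\Pi^\circ_T.
\end{equation}
The intensity is unchanged if $S$ is revealed at time $0$. As $L^u\le e^{S+T}$, each $L^u$ is a martingale in this larger filtration. So Assumption \ref{ass} holds, and the conditional law of $S$ given $\F_t$ is the same under $\PP^u$ as under $\PP$.

We write $\E'$ for expectations computed when $\Pi$ has rate $\ug$ and $S$ is independent of it. If $u=\zeta$ on $[0,\tau]$, this gives the law of $(S,\Pi_{\cdot\wedge\sigma\wedge S})$ under $\PP^u$.

For (a) and (b) we stop $\Pi$ at a linear boundary. This device is also used to show that Novikov-type constants are optimal; see \cite{Sok}.

\begin{proof}[Proof of Theorem \ref{sharp}\textup{(a)} and \textup{(b)}]
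Let $x\in(\ug,1)$ and $k\ge1$, and take
\[
\mu=\eta x,\qquad\sigma=\inf\{s:\Pi_s\ge k+xs\}.
\]

\emph{Step 1: moments.} By Markov's inequality,
\[
\PP(\sigma>s)\le x^{-k-xs}\,\E[x^{\Pi_s}]=x^{-k}e^{-I(x)s}.
\]
So $\sigma\wedge S$ has exponential moments of every order below $I(x)+\eta x$. Also $\Pi_s\le k+1+xs$ for $s\le\sigma$. By \eqref{bounds}, for $\beta',p'\ge0$,
\begin{equation}\label{mom}
\E[e^{\beta'\Lambda_T}\Xi_T^{p'}]<\infty\qquad\text{if }\beta'+p'\eta x<I(x)+\eta x.
\end{equation}
In case (a), choose $x$ so close to $\ug$ that $I(x)>\beta$. In case (b), choose $x$ with $qI(x)>\beta$, and then $\eta>0$ with
\[
\beta-I(x)<\eta x<(q-1)I(x)=\frac{I(x)}{p-1}.
\]
In both cases \eqref{mom} gives the required moments for every $k$. By Theorem \ref{main}(b) and (c), it remains to show that $v<\bar v$ for large $k$.

\emph{Step 2: a lower bound for $\bar v$.} The process $Q_t=e^{\mu s(t\wedge\tau)}\one_{\{S>s(t\wedge\tau)\}}$ is dominated by $e^{\mu(\sigma\wedge S)}\in L^1$, and it is a martingale of finite variation. It has no common jump with $N$. For $u\in\U_b$ the martingale $L^u$ is bounded, so $\E[L^u_TQ_T]=1$. On $\{\sigma<S\}$ we have $N_T\ge k+x\sigma$, and elsewhere $Q_T=0$. Thus $K^u_T\ge\Xi_T\ge e^{\eta k}Q_T$, and $\bar v\ge e^{\eta k}$.

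\emph{Step 3: an upper bound for $v$.} Since $x>\ug$, there is $\delta\in(0,\eta)$ with $\varepsilon:=\delta x-\ug(e^\delta-1)>0$. When $\Pi$ has rate $\ug$, the process $O_s=e^{\delta(\Pi_s-xs)}$ is a supermartingale with mean $e^{-\varepsilon s}$. Integrating out $S$, we get
\[
\E'\big[e^{\mu(\sigma\wedge S)}O_{\sigma\wedge S}\big]\le\E'[O_\sigma\one_{\{\sigma<\infty\}}]+\mu\int_0^\infty\E'[O_s]\,\ud s\le1+\frac\mu\varepsilon.
\]
For $s\le\sigma$ we have $e^{\eta\Pi_s}\le e^{(\eta-\delta)(k+1)}e^{\mu s}O_s$. The effort $\zeta\one_{[0,\tau]}$ therefore gives
\[
v\le e^{\bar c+T(e^\eta-1)}\,\E'[e^{\eta\Pi_{\sigma\wedge S}}]\le e^{\bar c+T(e^\eta-1)}\Big(1+\frac\mu\varepsilon\Big)e^{(\eta-\delta)(k+1)}.
\]
This is less than $e^{\eta k}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}\textup{(c)}]
\emph{Step 1: the model.} Choose $x\in(x_p,\ug)$ with $qh(x)>\beta$. By convexity, $I(x)<qh(x)$. So there is $\mu>0$ with
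\begin{equation}\label{mu}
\beta<\mu+I(x)<qh(x).
\end{equation}
For an integer $n$, put
\[
\pi=\PP(\Pi_n\le xn),\qquad\pi'=\E'\big[e^{-\Pi_n/n}\one_{\{\Pi_n\le xn\}}\big].
\]
By Cram\'er's theorem, as $n\to\infty$,
\[
-\tfrac1n\log\pi\to I(x),\qquad-\tfrac1n\log\pi'\to\ug I(x/\ug)=I(x)-h(x)>0.
\]
In view of \eqref{mu}, we can fix $n$ such that
\begin{equation}\label{n}
e^{\beta n}\,\pi e^{-\mu n}<1,\qquad(e^{\mu n}/\pi')^p\,\pi e^{-\mu n}<1,\qquad e\pi'<1.
\end{equation}
Then fix $\eta>0$ with $p\eta<\mu$ and $e^{\eta n}\le1/(e\pi')$.

Divide the half-line into blocks $(in,(i+1)n]$. Let $\sigma$ be the first time at which $\Pi$ has made more than $xn$ jumps within the current block. The number $i^*=\lfloor(\sigma\wedge S)/n\rfloor$ satisfies $\PP(i^*\ge i)=(\pi e^{-\mu n})^i$. So $\E[e^{\beta\Lambda_T}]<\infty$ by \eqref{bounds} and \eqref{n}. Counting blocks gives
\begin{equation}\label{count}
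N_\tau-N_t\le S-s(t)+2n+1\qquad\text{on }\{t<\tau\}.
\end{equation}
Taking $t=0$ and using $p\eta<\mu$, we obtain $\Xi_T\in L^p$. Thus $W$ is a solution in $\Sp^p$.

Let $u^*$ be an optimal effort. Let $w$ equal $\zeta$ on $[0,\tau]$ and $u^*$ on $(\tau,T]$. From time $\tau$ on, the conditional cost of $w$ is $V$, which is at most $e^{T(e^\eta-1)}$ there. On $\{t<\tau\}$, the variable $S-s(t)$ is exponential with rate $\mu>\eta$ under $\PP^w$, given $\F_t$. By \eqref{count}, $w\in\U$ and $Y^w\le C_0$ for a constant $C_0$. Hence $Q:=\Xi Y^w$ belongs to $\Sp^p$, equals $W$ on $[\tau,T]$, and $G^wQ$ is a martingale.

\emph{Step 2: a perturbation that vanishes at $T$.} Let $\chi(l)=e^{-l/n}\one_{\{l\le xn\}}/\pi'$ and $\bar\chi(y,l)=\E'[\chi(l+\Pi_y)]$. For $in\le s<(i+1)n$, define
\[
\Gamma_s=\bar\chi\big((i+1)n-s,\ \Pi_s-\Pi_{in}\big)\prod_{l=1}^i\chi\big(\Pi_{ln}-\Pi_{(l-1)n}\big).
\]
When $\Pi$ has rate $\ug$, this is a martingale with $\Gamma_0=1$. It vanishes from $\sigma$ on. Put
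\[
B_t=e^{\mu s(t)-\eta c(\zeta)t}\,\one_{\{S>s(t)\}}\,\Gamma_{s(t)}\quad(t<T),\qquad B_T=0.
\]
Then $B=0$ on $[\tau,T]$. For $t<T$ and $s=s(t)$,
\[
G^w_tB_t=\big(\ug^{\,\Pi_s}e^{(1-\ug)s}\,\Gamma_s\big)\big(e^{\mu s}\one_{\{S>s\}}\big).
\]
This is a product of two independent $\PP$-martingales. So $G^wB$ is a martingale on $[0,t]$ for every $t<T$. As it is constant after $\tau<T$, it is a local martingale on $[0,T]$. Also $\sup_tB_t\le(e^{\mu n}/\pi')^{i^*+1}$, so $B\in\Sp^p$ by \eqref{n}.

For $s<\sigma$ in $[in,(i+1)n)$, we have $\Pi_s\le(i+1)n$. Restricting the expectation in $\bar\chi$ to the event of no further jump in the block, we find
\[
\Gamma_s\ge e^{-n}(e\pi')^{-(i+1)}\ge e^{-n}e^{\eta\Pi_s}.
\]
Moreover $\chi(l+1)\le e^{-1/n}\chi(l)$. With $C_1=C_0e^{n+\bar c}$, it follows that
\begin{equation}\label{QB}
Q\le C_1B\ \text{ on }[0,\tau),\qquad B\le e^{-1/n}B_-\ \text{ at claim times in }[0,\tau].
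\end{equation}

\emph{Step 3: the second solution.} Let $R=Q-C_1B/(1-e^{-1/n})$. Then $R\in\Sp^p$, $R_T=\Xi_T$, and $G^wR$ is a local martingale. So $R$ is a special semimartingale, and $A=\int_0^\cdot f_t(w_t)\,\ud t$ by Lemma \ref{calc}(b). It remains to check that $w$ is a maximizer for $R$.

On $(\tau,T]$ the processes $R$ and $W$ have the same generator, and $u^*$ maximizes it by Theorem \ref{main}(b). On $[0,\tau]$, \eqref{QB} gives $R_-\le0$, and at claim times it gives $\Delta R\ge-Q_-+C_1B_-\ge0$. Since $\Theta$ is a conditional expectation of $\Delta R$, we have $\Theta\ge0$ on $[0,\tau]$. So $\zeta$ maximizes \eqref{gensp} there. Thus $R$ solves $(\mathrm E_1)$, and $R_0<0<W_0$.
\end{proof}

\begin{remark}\label{rem:infinite}
The hypothesis of Theorem \ref{main}(d) does not make all efforts admissible. Take $T=2$. Choose $\varepsilon>0$ with $\kappa(1+\varepsilon)<1-\ug$, and $\eta$ with $\varepsilon(e^\eta-1)=1$. Let $S$ be $\F_0$-measurable and exponential with rate $1-\ug$. Let $\lambda=S$ up to time $T_1\wedge1$. Afterwards let $\lambda=1$ if $T_1\le1$, and $\lambda=\varepsilon S$ if $T_1>1$. Treating these two events separately and using $\kappa<1$, we get
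\[
\E[e^{\kappa\Lambda_T}\Xi_T\mid S]\le C+e^{\kappa(1+\varepsilon)S},
\]
which is integrable. However, $\cost(\zeta\one_{[0,1]})\ge\E[e^{-\ug S}e^{S}]=\infty$.
\end{remark}

\section{The Markovian contagion model}\label{sec:markov}

We return to general $r$, $F$ and $\gamma_2$, and consider the contagion model of \cite[Subsection 3.1]{CC}; see also \cite{DZ,BCCS}. Let $m^e$ be an $\mathbb F$-Poisson random measure with intensity $\ud t\,F^e(\ud y)$ and no jump time in common with $m$. Here $F^e$ is a finite measure on $(0,\infty)$ with finite first moment. Let $\ell\ge0$ satisfy $\int\ell\,\ud F<\infty$, and let $\alpha,\bar\lambda,\lambda_0>0$ be constants. The intensity is left-continuous, with right limits given by
\[
\lambda_{t+}=\lambda_0+\int_0^t\alpha(\bar\lambda-\lambda_s)\,\ud s+\ell*m_t+y*m^e_t.
\]

With the convention $\infty\cdot0=0$, let $\phi$ be the smallest $[0,\infty]$-valued solution of
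\begin{equation}\label{phi}
\phi(t)=\ug\int_t^Te^{-\alpha(s-t)}\int\big(e^{a_s\gamma_2(\zeta)z+\phi(s)\ell(z)}-1\big)F(\ud z)\,\ud s.
\end{equation}
It is constructed in the proof below. Put
\begin{equation}\label{psi}
\psi(t)=\int_t^T\Big[\alpha\bar\lambda\phi(s)+\int\big(e^{\phi(s)y}-1\big)F^e(\ud y)\Big]\ud s,\qquad\Phi_t=e^{\phi(t)\lambda_{t+}+\psi(t)}.
\end{equation}
For uncontrolled affine processes, the link between exponential moments and minimal solutions of Riccati equations is established in \cite{KM}. The next result is a controlled counterpart for this model.

\begin{proposition}\label{contagion}
In the contagion model, Assumption \ref{ass} holds. Equation $(\mathrm E_0)$ has a solution if and only if $\phi(0)+\psi(0)<\infty$. In that case an optimal effort exists, $\Phi\le V\le e^{\bar c}\Phi$, and $V$ is the only solution bounded by a constant multiple of $\Phi$.
\end{proposition}

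\begin{proof}
\emph{Step 1: bounded changes of intensity.} For bounded positive fields $g$ and $g^e$, consider the positive local martingale
\[
\mathcal E=\exp\Big((\log g)*m-(g-1)*\nu+(\log g^e)*m^e-\int_0^\cdot\!\!\int(g^e-1)F^e(\ud y)\,\ud s\Big).
\]
We claim that it is a martingale. Let $N^e$ count the points of $m^e$, and let $\tau_i=\inf\{t:\Lambda_t+N_t+N^e_t\ge i\}\wedge T$. The process $\mathcal E$ is bounded on $[0,\tau_i]$, so $\mathbf Q_i=\mathcal E_{\tau_i}\cdot\PP$ is a probability. Under $\mathbf Q_i$, the compensators of $m$ and $m^e$ are at most a fixed multiple of the original ones.

Let $\Upsilon=\lambda_0+\bar\lambda+\ell*m+y*m^e$, so that $\lambda\le\Upsilon$. The function $\xi(t)=\E^{\mathbf Q_i}[\Upsilon_{t\wedge\tau_i}]$ is bounded and satisfies $\xi(t)\le C+C\int_0^t\xi(s)\,\ud s$, with $C$ independent of $i$. By Gronwall's lemma, $\E^{\mathbf Q_i}[(\Lambda+N+N^e)_{\tau_i}]$ is bounded in $i$. Hence $\E[\mathcal E_T]\ge\mathbf Q_i(\tau_i=T)\to1$, which proves the claim. The choice $g=\gamma_1(u)$, $g^e=1$ gives Assumption \ref{ass}.

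\emph{Step 2: the lower bound.} Let $\phi_k\ge0$ solve \eqref{phi} with the inner exponent replaced by
\[
w_k(s,z)=k\wedge\big(a_s\gamma_2(\zeta)z+\phi_k(s)\ell(z)\big).
\]
This equation is Lipschitz and monotone in $\phi_k$. Picard iteration from zero shows that $\phi_k$ increases with $k$ and lies below every nonnegative solution of \eqref{phi}. By monotone convergence its limit solves \eqref{phi}, so the limit is $\phi$. Define $\psi_k$ and $\Phi^k$ as in \eqref{psi}, using $\phi_k$ and the exponent $k\wedge(\phi_ky)$. Then $\Phi^k\uparrow\Phi$.

Fix an effort $u$, and take $g=\gamma_1(u)e^{w_k}$ and $g^e=e^{k\wedge(\phi_ky)}$ in Step 1. The process $\log(L^uK^u\Phi^k/\mathcal E)$ has nonnegative jumps. Between jumps it is absolutely continuous, with derivative
\[
a_tc(u_t)+(\gamma_1(u_t)-\ug)\lambda_t\int(e^{w_k(t,z)}-1)F(\ud z)\ge0.
\]
Since $\mathcal E$ is a martingale and $\Phi^k_T=1$, we get $\E[L^u_TK^u_T\mid\F_t]\ge L^u_tK^u_t\Phi^k_t$. Letting $k\to\infty$ gives $v\ge\Phi_0$, and also $V\ge\Phi$ when $v<\infty$. In particular, $v<\infty$ implies $\phi(0)+\psi(0)<\infty$.

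\emph{Step 3: the upper bound.} If $\phi(0)+\psi(0)<\infty$, all integrals in \eqref{phi} and \eqref{psi} are finite. Repeat the computation with $k=\infty$ and $u=\zeta$. The paths of $\lambda$ are bounded, so $\mathcal E$ is still a positive local martingale, and
\[
L^\zeta K^\zeta\Phi=\Phi_0\,\mathcal E\exp\Big(c(\zeta)\int_0^\cdot a_t\,\ud t\Big).
\]
The supermartingale property of $\mathcal E$ gives $\zeta\in\U$ and $V\le Y^\zeta\le e^{\bar c}\Phi$. The remaining claims follow from Theorem \ref{main}(a).
\end{proof}

\begin{remark}\label{rem:hawkes}
If $F(\ell>0)>0$, then \eqref{GEN} fails, contrary to the statement in \cite[Subsection 3.1(ii)]{CC}. To see this, apply Proposition \ref{contagion} with $r=0$ and $\gamma_1\equiv\gamma_2\equiv1$, so that $v=\E[e^{\eta J_T}]$. Choose $\varepsilon>0$ with $F(\{z\ge\varepsilon,\ \ell(z)\ge\varepsilon\})\ge\varepsilon$. If $v<\infty$, the function
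\[
\xi(t)=e^{-\alpha T}\int_t^T\!\!\int\big(e^{\eta z+\phi(s)\ell(z)}-1\big)F(\ud z)\,\ud s\le\phi(t)
\]
is finite and satisfies $-\xi'\ge\varepsilon e^{-\alpha T}(e^{\varepsilon\eta}-1)e^{\varepsilon\xi}$. Integrating the derivative of $e^{-\varepsilon\xi}$ gives
\[
\varepsilon^2Te^{-\alpha T}(e^{\varepsilon\eta}-1)\le1.
\]
Hence $\E[e^{\eta J_T}]=\infty$ for large $\eta$, even when the claims and $\ell$ are bounded.
\end{remark}

\appendix
\section{Proof of Theorem \ref{exist}}\label{app}

We first show that $R$ is a supersolution, using only efforts in $\A$. Equality is obtained afterwards, so we need not know in advance that a maximizer is admissible. Write
\[
D^u=L^uK^u,\qquad V^\A_t=\operatorname*{ess\,inf}_{u\in\A}Y^u_t.
\]
Then $R=\Xi^jV^\A$ and $G^uR=D^uV^\A$.

\emph{Step 1: the Bellman principle.} Fix $t$. For $u,w\in\A$, let $u\oplus w$ equal $w$ on $\{Y^w_t<Y^u_t\}\times(t,T]$ and $u$ elsewhere. The ratio $D^u_T/D^u_t$ depends only on the effort on $(t,T]$. Hence
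\[
\cost(u\oplus w)=\E[D^u_t(Y^u_t\wedge Y^w_t)]\le\cost(u)<\infty.
\]
So $u\oplus w\in\A$ for both choices of $\A$, and $Y^{u\oplus w}_t=Y^u_t\wedge Y^w_t$.

Choose $w_n\in\A$ with $V^\A_t=\inf_nY^{w_n}_t$. Put $u_0=u$ and $u_n=u_{n-1}\oplus w_n$. Then $u_n=u$ on $[0,t]$ and $Y^{u_n}_t\downarrow V^\A_t$. For $s\le t$, dominated convergence gives
\[
D^u_sV^\A_s\le D^u_sY^{u_n}_s=\E[D^u_tY^{u_n}_t\mid\F_s]\ \longrightarrow\ \E[D^u_tV^\A_t\mid\F_s].
\]
Thus $D^uV^\A$ is a nonnegative submartingale, dominated by the martingale $D^uY^u$. The same sequence with $t=0$ shows that $\E[V^\A_0]=\inf_{u\in\A}\cost(u)$.

By the regularization theorem for submartingales, $V^\A$ has right limits $V^\A_{t+}$ along the rationals. With $V^\A_{T+}=1$, they form a c\`adl\`ag adapted process, and $V^\A_{t+}\ge V^\A_t$ a.s. For each $w\in\A$, right-continuity of $Y^w$ gives $V^\A_{t+}\le Y^w_t$. Hence $V^\A_{t+}=V^\A_t$ a.s., and we use this version. Then $G^uR$ is a c\`adl\`ag submartingale of class (D) for every $u\in\A$.

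\emph{Step 2: $R$ is special.} If $j=1$, then $0\in\A$ and $G^0=1$, so $R$ is a submartingale. If $j=0$, fix $u\in\A$. Then $R=(G^uR)/G^u$ is a semimartingale and $0\le R\le\ug^{-N}G^uR$. Since $N$ is locally bounded, $\sup_{s\le\cdot}R_s$ is locally integrable. So $R$ is special.

Decompose $R$ as in \eqref{dec}. For $u\in\A$, apply Lemma \ref{calc}(b) and the Doob--Meyer theorem to $G^uR$. They show that $\int_0^T|f_t(u_t)|\ud t<\infty$, that
\[
B^u:=A-\int_0^\cdot f_t(u_t)\,\ud t
\]
is nondecreasing, and that
\begin{equation}\label{DMeq}
\E\Big[\int_0^TG^u_{t-}\,\ud B^u_t\Big]=\cost(u)-\E[R_0].
\end{equation}

\emph{Step 3: $R$ is a supersolution.} For $u\in\A$ we have
\[
f_t(u_t)\le f^*_t\le\lambda_t\int\widehat R(t,z)F(\ud z),
\]
so $\int_0^T|f^*_t|\ud t<\infty$. Put $B^*=A-\int_0^\cdot f^*_t\,\ud t$, and let $B^+$ be its positive variation. As $\ud B^*\le\ud B^u$ and $\ud B^u\ge0$, we have $\ud B^+\le\ud B^u$. By \eqref{lower} and \eqref{DMeq},
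\[
\E[\underline G\,B^+_T]\le\cost(u)-\E[R_0]\qquad\text{for all }u\in\A.
\]
The infimum of the right side is zero by Step 1. So $B^+=0$, and $B^*$ is nonincreasing.

\emph{Step 4: $R$ is a solution.} Let $u^*$ be a maximizer for $R$.

Suppose that $\A=\U$. By Lemma \ref{calc}(b), $G^{u^*}R$ is special, with predictable part $\int G^{u^*}_-\ud B^*$. It is therefore a nonnegative local supermartingale, and $\cost(u^*)\le\E[R_0]<\infty$. Thus $u^*\in\U$, and $B^*=B^{u^*}$ is nondecreasing by Step 2.

Suppose that $\A=\U_b$. Then $u^n=u^*\one_{\{\Lambda\le n\}}$ belongs to $\U_b$, and $B^*=B^{u^n}$ on $\{\Lambda_T\le n\}$. Since $\Lambda_T<\infty$ a.s., $B^*$ is again nondecreasing.

In both cases $B^*=0$. As $R_T=\Xi_T^{\,j}$, the process $R$ solves $(\mathrm E_j)$, and \eqref{DMeq} becomes \eqref{gap}. \qed

\end{document}
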